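# How Soon Can the $r$-Regret of a Fair Bandit Algorithm Become Constant?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Fair-MAB problem, every arm $i$ of a stochastic bandit must hold a share $r_i$ of the pulls at all times. Patil, Ghalme, Nair and Narahari showed that the fairness-aware regret, called $r$-Regret, can be made constant once the horizon is large enough. We determine how large the horizon must be, and how much $r$-Regret must be incurred before then. For a gap $\Delta$, write the time at which the $r$-Regret settles as $\tau\ln(1/\Delta)/\Delta^2$ and its peak as $p\ln(1/\Delta)/\Delta$. We find the exact set of attainable pairs $(\tau,p)$, for every number of arms and every positive quota vector in their model. In particular, every algorithm that does not know the horizon satisfies

$$p^{1/3}+(\tau/\tau_0)^{1/3}\ge 1,\qquad \tau_0=\frac1{r_1}+\frac1{r_2}+\frac{1-\sum_i r_i}{r_1r_2},$$

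where $r_1,r_2$ are the two smallest quotas. When the horizon is known, $p=0$ is attainable already at $\tau=1/r_1+1/r_2$. We also show that settling at any rate $\tau<\tau_0$ without knowing the horizon forces distribution-free $r$-Regret $\Omega(\sqrt{T\ln T})$, while $O(\sqrt T)$ is attainable at $\tau_0$.

## 1 Introduction

In the stochastic multi-armed bandit problem, a decision maker repeatedly chooses among $k$ arms with unknown mean rewards and sees only the reward of the chosen arm. When the arms are advertisers or workers, each may be entitled to a minimum share of the rounds. The Fair-MAB problem of Patil et al. [1] imposes these entitlements after every round. Its performance measure, $r$-Regret, charges an algorithm only for pulls of sub-optimal arms in excess of their quotas.

Unlike conventional regret, $r$-Regret can decrease. A pull that exceeds an arm's quota today stops being charged when the quota catches up with it. This is visible in the guarantee that Patil et al. give for their algorithm Fair-UCB [1, Theorem 2]:

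$$\mathcal R(T)\le\Big(1+\frac{\pi^2}3\Big)\sum_i\Delta_i+\sum_{i:\Delta_i>0}\Delta_i\Big(\frac{8\ln T}{\Delta_i^2}-(r_iT-\alpha)\Big)_+ .\tag{1}$$

Here $\Delta_i$ is the gap of arm $i$ and $\alpha$ is the unfairness tolerance. The bound rises to a peak and then settles at a constant. Patil et al. also give a distribution-free bound of $O(\sqrt{T\ln T})$. We ask how far the peak, the settling time and the logarithmic factor can be reduced.

To see why these goals conflict, suppose that every arm has the same small quota $r$. An algorithm that favours a wrong arm until round $rT$ leaves that arm above its quota until about round $T$. By round $rT$, the quotas have supplied only $r^2T$ samples of the best arm. To be settled at round $T$, the algorithm must either make do with these samples or pay for more of them early on. An algorithm that knows $T$ can instead collect all $rT$ free samples of each arm before it favours any.

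**Our contributions:** In Section 2 we define the settling rate $\tau$ and the peak rate $p$ of an algorithm. In Section 3 we give a family of algorithms that attains an explicit curve $p=\Phi(\tau)$. Our main result, in Section 4, is that no fair algorithm that is unaware of the horizon goes beyond this curve. The two bounds agree in their leading constants. We also find the optimal rates for a known horizon, and the exact settling rate at which the logarithm in the distribution-free bound becomes removable. Section 5 contains the proofs, Section 6 a numerical example, and Section 7 a comparison with earlier work.

## 2 The Model

### 2.1 The Fair-MAB Problem

There are $k\ge2$ arms, numbered so that their quotas satisfy $0<r_1\le r_2\le\dots\le r_k<1/k$. Put

$$\rho=1-\sum_i r_i>0,\qquad S=\rho+r_1+r_2 .$$

An *instance* is a vector $\mu\in[0,1]^k$ of Bernoulli means with a unique best arm $\star$. We write $\Delta_i=\mu_\star-\mu_i$ and $\Delta=\min_{i\ne\star}\Delta_i$. Each arm has its own i.i.d. reward sequence, and its $n$-th pull reveals the $n$-th term. Algorithms may use an independent random seed.

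After $t$ rounds, arm $i$ has $N_{i,t}$ pulls and empirical mean $\hat\mu_i$, with $\hat\mu_i=0$ if it has not been pulled.

### 2.2 Notion of Fairness

Fix an integer tolerance $\alpha\ge0$ and let $n_i(t)=\max(0,\lfloor r_it\rfloor-\alpha)$. Then

$$r_it-\alpha-1<n_i(t)\le r_it.\tag{2}$$

**Definition 1** ([1]). An algorithm is *$\alpha$-fair* if, on every run, $N_{i,t}\ge n_i(t)$ for all $i$ and $t$.

We call $N_{i,t}-n_i(t)$ the *surplus* of arm $i$. A *horizon-agnostic* algorithm is a single algorithm that is evaluated at every $T$. A *horizon-aware* algorithm receives $T$ as input, must be fair up to round $T$, and is evaluated only at that round.

### 2.3 Notions of Regret

The $r$-Regret of [1] is

$$\mathcal R(T)=\sum_i\Delta_i\,\mathbb E[N_{i,T}-n_i(T)].$$

Its supremum over instances is the *distribution-free* $r$-Regret. Throughout, $k$, $r$ and $\alpha$ are fixed. Constants may depend on them and on the algorithm, but never on the instance or on $T$.

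**Definition 2.** An algorithm has *settling rate* $\tau>0$ if for every $\varepsilon>0$ there is a $C$ such that, on every instance,

$$\mathcal R(T)\le C\sum_i\Delta_i\qquad\text{for all }T\ge\frac{(\tau+\varepsilon)\ln(1/\Delta)+C}{\Delta^2}.$$

It has *peak rate* $p\ge0$ if for every $\varepsilon>0$ there is a $C$ such that, on every instance,

$$\sup_T\mathcal R(T)\le\sum_{i\ne\star}\frac{(p+\varepsilon)\ln(1/\Delta_i)+C}{\Delta_i}.$$

Smaller rates are better. The bound (1) gives $\tau=16/r_1$ and $p=16$.

## 3 A Family of Optimal Fair-MAB Algorithms

Our results involve three thresholds:

$$\tau_{\rm aware}=\frac1{r_1}+\frac1{r_2},\qquad \tau_{\min}=\frac{4S}{r_1(\sqrt{r_2}+\sqrt{r_2+\rho})^2},\qquad \tau_0=\frac S{r_1r_2}.$$

They satisfy $\tau_{\rm aware}<\tau_{\min}<\tau_0$, because

$$4r_2<(\sqrt{r_2}+\sqrt{r_2+\rho})^2<4r_2+2\rho\le \frac{4r_2S}{r_1+r_2}.$$

For $\tau_{\min}\le\tau<\tau_0$, let $\beta=\tau/\tau_0$ and define

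$$\Phi(\tau)=\max_{\sqrt\beta\le y\le1}\ \frac{(1-y^2)(y-\sqrt\beta)^2}{y^2-r_2/S}.\tag{3}$$

The denominator is positive since $\beta>\tau_{\rm aware}/\tau_0=(r_1+r_2)/S$. For $\tau\ge\tau_0$, let $\Phi(\tau)=0$.

Given $\tau$ and *excesses* $e_i\ge0$, we use the notation

$$x_i=r_i+e_i,\qquad w_{ij}=\sqrt{\frac1{x_i}+\frac1{x_j}},\qquad b_i=\sqrt{\frac{\tau r_i}{x_i}},\qquad g_{ij}=w_{ij}-b_i.\tag{4}$$

Think of $x_i$ as arm $i$'s current share of the pulls. Up to a common scale, $w_{ij}$ is a confidence width for $\mu_i-\mu_j$. On the same scale, $b_i$ is the smallest gap for which the algorithm must already be settled when arm $i$'s quota catches up with its current count.

Our algorithm is the meta-algorithm Fair-Learn of [1] (step 1) with a new learning rule (step 2). The rule pulls an arm only if it is confident that no other arm is better by more than that gap. Let $L(s)=\frac12\ln s+\sqrt{\ln s}$ and $K=k(\alpha+1)/\rho$.

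> **Algorithm 1: Fair-Settle($\tau$).** For $t=0,1,2,\dots$, choose the arm of round $t+1$ as follows.
>
> 1. If $\max_i(r_it-N_{i,t})>\alpha$, pull an arm that attains this maximum.
> 2. Otherwise, compute (4) with $e_i=\dfrac{N_{i,t}+\alpha+1-r_it}{t+K}$, and let $h=\sqrt{\dfrac{L(t+K)}{t+K}}$.
>    - Say that $j\ne i$ *blocks* $i$ if $\hat\mu_i-\hat\mu_j<h\,g_{ij}$.
>    - Among the unblocked arms, pull one that minimizes $e_i\hat\Delta_i^2$, where $\hat\Delta_i=\max_j\hat\mu_j-\hat\mu_i$.

**Theorem 1.** *For every $\tau\ge\tau_{\min}$, Fair-Settle($\tau$) is well defined and $\alpha$-fair, and the following hold.*

1. *It has settling rate $\tau$, with $\mathcal R(T)\le2\sum_i\Delta_i$ after settling.*
2. *It has peak rate $\Phi(\tau)$, and its distribution-free $r$-Regret is $O(\sqrt{T\ln T})$.*
3. *If $\tau\ge\tau_0$, then step 2 always pulls an empirically best arm, $\sup_T\mathcal R(T)=O(\sum_{i\ne\star}1/\Delta_i)$, and the distribution-free $r$-Regret is $O(\sqrt T)$.*

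## 4 Cost of an Unknown Horizon

The next theorem shows that the rates of Theorem 1 cannot be improved, even by algorithms outside the Fair-Learn class.

**Theorem 2.** *Suppose that a horizon-agnostic $\alpha$-fair algorithm has settling rate $\tau$. Then the following hold.*

1. *$\tau\ge\tau_{\min}$.*
2. *If the algorithm has peak rate $p$, then $p\ge\Phi(\tau)$.*
3. *If $\tau<\tau_0$, then $\liminf_{T\to\infty}\sup_\mu\mathcal R(T)/\sqrt{T\ln T}>0$.*

**Corollary 1.** *A horizon-agnostic $\alpha$-fair algorithm with settling rate $\tau$ and peak rate $p$ exists if and only if $\tau\ge\tau_{\min}$ and $p\ge\Phi(\tau)$. Moreover, for $\tau_{\min}\le\tau<\tau_0$,*

$$\big(1-(\tau/\tau_0)^{1/3}\big)^3\ \le\ \Phi(\tau)\ \le\ \frac{\big(1-(\tau/\tau_0)^{1/3}\big)^3}{1-1/(r_1\tau)}.$$

Part 3 of Theorem 2 applies directly to the guarantees of [1]. If $16r_2<S$, then $16/r_1<\tau_0$. Every horizon-agnostic fair algorithm that satisfies (1) then has distribution-free $r$-Regret $\Omega(\sqrt{T\ln T})$. For a common quota $r$, the condition is $r<1/(k+14)$. In this range, no change of algorithm can remove the logarithm while keeping (1).

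When the horizon is known, the trade-off disappears.

**Theorem 3.** *Every horizon-aware $\alpha$-fair algorithm with settling rate $\tau$ has $\tau\ge\tau_{\rm aware}$. One such algorithm has settling rate $\tau_{\rm aware}$, peak rate $0$, and distribution-free $r$-Regret $O(\sqrt T)$.*

Theorem 3 is proved in Appendix B. At peak rate zero, not knowing the horizon therefore increases the optimal settling rate by exactly $\rho/(r_1r_2)$. For a common quota $r$, this is a factor of $1+\rho/(2r)$, which is unbounded even for two arms.

## 5 Proof of Theoretical Results

We first connect $\Phi$ to the quantities in (4). Let $G_\tau(u,v;e)$ be the value of $g_{ij}$ when arm $i$ has quota $u$ and excess $\rho-e$, and arm $j$ has quota $v$ and excess $e$. With $x=v+e$ and $\Sigma=u+v+\rho$,

$$G_\tau(u,v;e)=\sqrt{\frac{\Sigma}{\Sigma-x}}\left(\frac1{\sqrt x}-\sqrt{\frac{\tau u}{\Sigma}}\right).\tag{5}$$

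**Observation 1.** *Let $\tau\ge\tau_{\min}$. If $(u,v)$ is $(r_1,r_2)$ or $(r_2,r_1)$, then $e\,G_\tau(u,v;e)_+^2\le\Phi(\tau)$ for all $e\in[0,\rho]$. Also, $\sup_{0<e<\rho}e\,G_\tau(r_1,r_2;e)_+^2=\Phi(\tau)$.*

*Proof.* Here $\Sigma=S$ and $\tau u/S=\beta/v$, where $\beta=\tau/\tau_0$. Substituting $y=\sqrt{v/x}\le1$ gives

$$e\,G_\tau(u,v;e)_+^2=\frac{(1-y^2)(y-\sqrt\beta)_+^2}{y^2-v/S}.$$

This vanishes when $\beta\ge1$, and is at most (3) otherwise. For $v=r_2$, every $y\in(\sqrt\beta,1)$ comes from some $e\in(0,\rho)$, because $\beta>(r_1+r_2)/S>r_2/(r_2+\rho)$. ∎

### Proof of Theorem 1

The algorithm rests on a deterministic lemma, which we prove after the theorem. A *path* is a sequence of distinct arms. Its *weight* is the sum of $g_{ij}$ over its consecutive pairs $(i,j)$.

**Lemma 1.** *Let $\tau\ge\tau_{\min}$, and let the excesses satisfy $e_i\ge0$ and $\sum_ie_i\le\rho$.*

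1. *For all $i\neq j$, $2w_{ij}\le b_i+b_j$.*
2. *If a path ending at arm $l$ has weight $D>0$, then $e_lD^2\le\Phi(\tau)$.*

**Fairness and existence of an unblocked arm.** Theorem 1 of [1] states that, when all $r_i<1/k$, step 1 guarantees $\alpha$-fairness whatever arms are chosen in the other rounds. By (2), the excesses in step 2 are therefore positive. By the choice of $K$, they sum to $\rho$.

If $j$ blocks $i$, then Lemma 1(1) gives $\hat\mu_i+hb_i/2<\hat\mu_j+hb_j/2$. So blocking has no cycles. Start at an empirically best arm, and move to a blocker of the current arm for as long as one exists. This traces a path that ends at an unblocked arm $l$.

If the path has no edges, then $\hat\Delta_l=0$. Otherwise, summing the blocking inequalities gives $0\le\hat\Delta_l<hD$, where $D$ is the weight of the path. By Lemma 1(2), the arm $j$ pulled in step 2 satisfies $e_j\hat\Delta_j^2\le e_l\hat\Delta_l^2\le h^2\Phi(\tau)$. Equivalently,

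$$(N_{j,t}+\alpha+1-r_jt)\,\hat\Delta_j^2\le\Phi(\tau)\,L(t+K).\tag{6}$$

Now fix $T$ and an arm $j\ne\star$. Let $F$ be the event that the surplus of $j$ at round $T$ is at least 2. On $F$, let $t+1\le T$ be the last round in which $j$ is pulled. Then

$$N_{j,t}\ge n_j(T)+1>r_jT-\alpha,\tag{7}$$

so this pull is made in step 2.

**Settling.** By Lemma 4 in Appendix A, if $C$ is large enough, then every $T$ in the range of Definition 2 satisfies

$$\tau L(T+K)\le\Delta^2(T+K).$$

By enlarging $C$, we may also assume that $T$ exceeds any fixed constant.

Write $M_i=(t+K)x_i=N_{i,t}+\alpha+1+r_iK$. On $F$, (7) gives $M_j>r_j(T+K)$, and hence

$$h^2b_j^2=\frac{\tau r_jL(t+K)}{M_j}\le\Delta^2\le\Delta_j^2.$$

Since $\star$ does not block $j$,

$$(\hat\mu_j-\mu_j)-(\hat\mu_\star-\mu_\star)\ \ge\ hw_{j\star}-hb_j+\Delta_j\ \ge\ \sqrt{L(t+K)\Big(\frac1{M_j}+\frac1{M_\star}\Big)}.\tag{8}$$

Let $Z_i=\max_{1\le n\le T}\sqrt n\,|\bar X_{i,n}-\mu_i|$, where $\bar X_{i,n}$ is the average of the first $n$ rewards of arm $i$. By Cauchy–Schwarz, the left side of (8) is at most

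$$\sqrt{(Z_j^2+Z_\star^2)\Big(\frac1{N_{j,t}}+\frac1{N_{\star,t}}\Big)}.$$

By (7) and fairness, $t$, $N_{j,t}$ and $N_{\star,t}$ are all $\Omega(T)$. So $N_{i,t}/M_i=1-O(1/T)$ for both arms. For large $T$, the event $F$ thus implies

$$Z_j^2+Z_\star^2\ge(1-O(1/T))\,L(t+K)\ge\tfrac12\ln T+3\ln\ln T .$$

Lemma 3 in Appendix A gives $\mathbb P(F)\le1/T$ for large $T$. The expected surplus of $j$ is then at most $1+T\,\mathbb P(F)\le2$, which proves part 1.

**Peak.** Let $T$ be arbitrary again, and fix $\varepsilon\in(0,1)$. Let $\nu$ be the least $n\ge1$ such that $|\bar X_{i,n'}-\mu_i|\le\varepsilon\Delta_j/2$ for all $n'\ge n$ and both $i\in\{j,\star\}$. By (15) in Appendix A, $\mathbb P(\nu>n)\le4e^{-n\varepsilon^2\Delta_j^2/2}$. Hence $\sigma=(\nu+\alpha+1)/r_1$ satisfies $\mathbb E\sigma=O(\varepsilon^{-2}\Delta_j^{-2})$.

If $F$ fails, or if $F$ holds with $t<\sigma$, the surplus of $j$ is at most $1+\sigma$. Suppose that $F$ holds with $t\ge\sigma$. By fairness, both $j$ and $\star$ have at least $\nu$ pulls, so $\hat\Delta_j\ge(1-\varepsilon)\Delta_j$. By (2) and (6),

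$$N_{j,T}-n_j(T)\le1+\frac{\Phi(\tau)\,L(t+K)}{(1-\varepsilon)^2\Delta_j^2}.\tag{9}$$

An empirically best arm does not block $j$, so $\hat\Delta_j\le hb_j\le h\sqrt\tau$. Thus $(1-\varepsilon)^2\Delta_j^2(t+K)\le\tau L(t+K)$, and Lemma 4 gives $L(t+K)\le(1+\varepsilon)\ln(1/\Delta_j)+C$. Combining the cases,

$$\Delta_j\,\mathbb E[N_{j,T}-n_j(T)]\le\frac{1+\varepsilon}{(1-\varepsilon)^2}\cdot\frac{\Phi(\tau)\ln(1/\Delta_j)}{\Delta_j}+\frac{C'}{\Delta_j}.$$

Since $\varepsilon$ is arbitrary, the algorithm has peak rate $\Phi(\tau)$.

If we instead use $L(t+K)\le L(T+K)$ in (9), the contribution of arm $j$ is at most $\min\{\Delta_jT,\ O(\ln T)/\Delta_j\}=O(\sqrt{T\ln T})$ for $T\ge2$. This proves part 2.

If $\tau\ge\tau_0$, then (6) forces $\hat\Delta_j=0$ for every arm pulled in step 2. So the case $t\ge\sigma$ cannot occur. The contribution of arm $j$ is at most $\min\{\Delta_jT,\ O(1/\Delta_j)\}$, which proves part 3. ∎

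### Proof of Lemma 1

We use two monotonicity properties of (4).

- **(M1)** Lowering quotas while keeping the excesses fixed does not decrease any $w_{ij}$ and does not increase any $b_i$.
- **(M2)** If $\tau r_i\ge1$, then $g_{ij}$ is nondecreasing in $e_i$. Indeed, $\sqrt{s^2+1/x_j}-s\sqrt{\tau r_i}$ is nonincreasing in $s=x_i^{-1/2}$.

*Part 1.* By (M1), we may assume that the quotas of $i$ and $j$ are $r_1$ and $r_2$ in some order. The inequality $2w_{ij}\le b_i+b_j$ defines a convex cone in the variables $(x_i^{-1/2},x_j^{-1/2})$. The ratio $x_i/x_j$ is extreme at $(e_i,e_j)=(\rho,0)$ and $(0,\rho)$, so it suffices to check these two points. At $(\rho,0)$, the inequality is equivalent to

$$\tau\ge\frac{4S}{\big(\sqrt{r_1r_2}+\sqrt{r_1r_2+r_j\rho}\big)^2}.\tag{10}$$

The right side is at most $\tau_{\min}$, with equality when $r_j=r_1$. The other point is symmetric.

*Part 2.* Put $a=r_2$, $q=a+\rho$ and $m=2/(\sqrt a+\sqrt q)$. For $0<c\le a$, a *$c$-system* is a set of arms in which one arm has quota $c$, all the others have quota $a$, and the excesses sum to at most $\rho$. Its value of $\tau_{\min}$ is

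$$\tau_c=m^2(1+q/c).$$

Thus $\tau_c\ge\tau_a$. The inequality $\tau_{\min}>\tau_{\rm aware}$ becomes $\tau_c>1/c+1/a$, and part 1 applies to a $c$-system at $\tau_c$. By (M1), it suffices to prove part 2 for an $r_1$-system.

We will shorten paths using the following inequality.

**Observation 2.** *If $a\le x_j\le x_i\le q$ and $0<x_l\le q+a-x_i$, then*

$$w_{ij}+w_{jl}-w_{il}\le\sqrt{\tau_aa/x_j}.$$

*Proof.* Let $y=x_j/x_i\le1$ and $z=x_j/x_l$. We must show that

$$\sqrt{1+y}+\sqrt{1+z}-\sqrt{y+z}\le m\sqrt{q+a}.$$

The left side is nonincreasing in $z$, so we may replace $z$ by $\min(z,1)$. After this replacement,

$$\frac1y+\frac1z=\frac{x_i+\max(x_l,x_j)}{x_j}\le\frac{q+a}a .$$

Hence $W=y+z$ lies in $[4a/(q+a),\,2]$. By concavity of the square root, the left side is at most $\sqrt{4+2W}-\sqrt W$. This function is nonincreasing on $(0,2]$, so it is at most $2(\sqrt{q+3a}-\sqrt a)/\sqrt{q+a}$.

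With $\xi=\sqrt{a/q}$, the last quantity is at most $m\sqrt{q+a}$ exactly when

$$(1+\xi)\sqrt{1+3\xi^2}\le1+\xi+2\xi^2 .$$

The square of the right side exceeds the square of the left side by $\xi^2(1-\xi)^2$. ∎

**Claim.** *Consider a $c$-system at $\tau=\tau_c$, and a path of weight $D>0$ ending at $l$. Let $(u,v)=(c,a)$ if $l$ has quota $a$, and $(u,v)=(a,c)$ otherwise. Then $D\le G_{\tau_c}(u,v;e_l)$.*

We induct on the number of edges, simultaneously for all $c\le a$.

*Base case.* Let the path be $i,l$. The quota of $i$ is at least $u$. Lower it to $u$, and then raise $e_i$ to $\rho-e_l$. By (M1) and (M2), neither step decreases $g_{il}$, and the result is $G_{\tau_c}(u,v;e_l)$.

*Inductive step.* Let the path begin with $i,j,j'$.

*Case 1: $g_{ij}\le0$.* Deleting $i$ does not decrease the weight, so the induction hypothesis applies.

*Case 2: $g_{ij}>0$ and $j$ has quota $a$.* Deleting $j$ changes the weight by $b_j+w_{ij'}-w_{ij}-w_{jj'}$. If $x_i\ge x_j$, this is nonnegative by Observation 2 and $\tau_c\ge\tau_a$. If $x_i<x_j$, then $w_{ij'}\ge w_{jj'}$, while $b_i<w_{ij}$ and part 1 give $b_j\ge w_{ij}$. So the change is again nonnegative, and the induction hypothesis applies.

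*Case 3: $g_{ij}>0$ and $j$ has quota $c<a$.* All other arms have quota $a$. Let $\lambda=x_j/c\ge1$. From $g_{ij}>0$ we get $1+x_i/x_j>\tau_ca>1+a/c$, so $x_i>\lambda a$.

We now raise the quota of $j$ from $c$ to $a$, keeping $\lambda$ fixed and keeping $\tau$ at its minimal value. Writing this quota as $1/s$, the weight of the first two edges is

$$f(s)=\sqrt{\frac s\lambda+\frac1{x_i}}+\sqrt{\frac s\lambda+\frac1{x_{j'}}}-m\sqrt{1+qs}\left(\sqrt{\frac a{x_i}}+\frac1{\sqrt\lambda}\right).$$

Using $x_i,x_{j'}\le q$ and $\lambda\ge1$,

$$2\sqrt{s+1/q}\;f'(s)\ \le\ \frac2{\sqrt\lambda}-m\Big(\sqrt a+\sqrt{\frac q\lambda}\Big)\ \le\ \frac{2-m(\sqrt a+\sqrt q)}{\sqrt\lambda}=0 .$$

Therefore

$$g_{ij}+g_{jj'}=f(1/c)\le f(1/a)\le w_{ij'}-\sqrt{\tau_aa/x_i},$$

where the last step is Observation 2 with $\lambda a$ in place of $x_j$.

The right side is the weight of the edge $(i,j')$ at $\tau_a$. The remaining edges lose no weight when $\tau_c$ is lowered to $\tau_a$. So deleting $j$ gives a shorter path of weight at least $D$ in an $a$-system at $\tau_a$. By induction and (5),

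$$0<D\le\sqrt{\frac{q+a}{q+a-x_l}}\Big(\frac1{\sqrt{x_l}}-m\Big)\le\sqrt{\frac{q+c}{q+c-x_l}}\Big(\frac1{\sqrt{x_l}}-m\Big)=G_{\tau_c}(c,a;e_l).$$

This proves the claim.

Finally, take $c=r_1$ and any $\tau\ge\tau_c$. Both $D$ and $G_\tau(u,v;e_l)$ are decreasing affine functions of $\sqrt\tau$. The slope of $G_\tau$ has absolute value $\sqrt{u/(u+\rho-e_l)}$. The first arm of the path has quota at least $u$ and excess at most $\rho-e_l$, so $D$ decreases at least as fast.

If $D>0$ at $\tau$, then $D>0$ at $\tau_c$, and the claim therefore gives $D\le G_\tau(u,v;e_l)$ at $\tau$. Observation 1 completes the proof. ∎

### Proof of Theorem 2

We let $t\to\infty$. In this proof, $h=\sqrt{\ln t/(2t)}$. For a fixed $z\in\mathbb R^2$, let $\mathbb P_z$ be the law of the rewards and the seed when

$$\mu_1=\tfrac12+hz_1,\qquad\mu_2=\tfrac12+hz_2,\qquad\mu_l=\tfrac12-l\,h\ln t\quad(l\ge3).$$

If $z_1\ne z_2$ and $t$ is large, this is an instance with

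$$\Delta=|z_1-z_2|\,h,\qquad \ln(1/\Delta)=(1+o(1))\,th^2,\qquad \sum_i\Delta_i=O(h\ln t).$$

Suppose that $\gamma(z_1-z_2)^2>\tau$. Then $T=\lfloor\gamma t\rfloor$ eventually lies in the settling range of Definition 2, for a small enough $\varepsilon$. The expected total surplus of the sub-optimal arms at that round is $O(\ln t)$. Surpluses are nonnegative, so Markov's inequality gives, for each fixed $\eta>0$,

$$\mathbb P_z\big(\text{total surplus of sub-optimal arms at round }\lfloor\gamma t\rfloor\text{ is at least }\eta t\big)\le t^{-1+o(1)}.\tag{11}$$

The next lemma transfers such a bound to other instances. It is a form of the change-of-measure argument of Lai and Robbins [2].

**Lemma 2.** *Let $\{i,j\}=\{1,2\}$, $x_1,x_2>0$, $w=\sqrt{1/x_1+1/x_2}$ and $|d-d'|<w$. Let $E_t$ be an event determined by the first $x_1t+O(1)$ rewards of arm 1, the first $x_2t+O(1)$ rewards of arm 2, the rewards of the other arms, and the seed. Suppose that $\mathbb P_{z'}(E_t)\le t^{-1+o(1)}$ for every $z'$ with $z'_i-z'_j=d'$. Then $\mathbb P_z(E_t)\to0$ for every $z$ with $z_i-z_j=d$.*

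*Proof.* Set $z_i'=z_i+\frac{d'-d}{x_iw^2}$ and $z_j'=z_j-\frac{d'-d}{x_jw^2}$. Then $z_i'-z_j'=d'$, and

$$\kappa:=x_1(z_1-z_1')^2+x_2(z_2-z_2')^2=(d-d')^2/w^2<1.$$

Let $\Lambda$ be the log-likelihood ratio of $\mathbb P_z$ to $\mathbb P_{z'}$ on the specified rewards of arms 1 and 2. The other rewards and the seed have the same law under both measures.

The Bernoulli divergence satisfies $\mathrm{KL}(u,v)=(2+o(1))(u-v)^2$ as $u,v\to\frac12$. So under $\mathbb P_z$, the mean of $\Lambda$ is $(\kappa+o(1))\ln t$. It is a sum of $O(t)$ independent terms of size $O(h)$, so its variance is $O(\ln t)$. For any $\kappa'\in(\kappa,1)$, Chebyshev's inequality gives

$$\mathbb P_z(E_t)\le\mathbb P_z(\Lambda>\kappa'\ln t)+t^{\kappa'}\,\mathbb P_{z'}(E_t)\to0.\qquad∎$$

Fix $\{i,j\}=\{1,2\}$ and $e\in(0,\rho)$. Let $x_i=r_i+\rho-e$ and $x_j=r_j+e$, and define $w=w_{ij}$ and $b_i$ by (4). All three parts of the theorem come from the event

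$$A=\{N_{i,t}\ge x_it\}.$$

On $A$, fairness to the arms $l\ge3$ gives $N_{j,t}\le x_jt+k(\alpha+1)$. So a run in $A$ makes its $\lceil x_it\rceil$-th pull of arm $i$ without reading more than $x_jt+k(\alpha+1)$ rewards of arm $j$. Changing later rewards of these two arms leaves the run in $A$. Hence Lemma 2 applies to both $A$ and $A^c$.

On $A^c$, (2) gives

$$\sum_{l\ne i}\big(N_{l,t}-n_l(t)\big)>(1-x_i)t-(1-\rho-r_i)t=et.\tag{12}$$

*Settling at a later round makes $A$ unlikely.* Suppose that $z_j'-z_i'=\delta>b_i$, so that arm $i$ is sub-optimal. Since $\tau/b_i^2=x_i/r_i>1$, we can choose $\gamma$ with

$$\max(1,\tau/\delta^2)<\gamma<x_i/r_i.$$

The algorithm is horizon-agnostic, so the same run is evaluated at round $\lfloor\gamma t\rfloor$. On $A$, the surplus of arm $i$ at that round is at least $(x_i-r_i\gamma)t$. By (11), $\mathbb P_{z'}(A)\le t^{-1+o(1)}$. Applying Lemma 2 with $d'=-\delta$ and $\delta$ close to $b_i$, we obtain

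$$\mathbb P_z(A)\to0\qquad\text{whenever }0\le z_i-z_j<w-b_i.\tag{13}$$

*Settling at round $t$ makes $A^c$ unlikely.* Suppose that $z_i'-z_j'=d'>\sqrt\tau$, so that arm $i$ is optimal. By (12) and (11) with $\gamma=1$, we have $\mathbb P_{z'}(A^c)\le t^{-1+o(1)}$. Applying Lemma 2 with $d'$ close to $\sqrt\tau$, we obtain

$$\mathbb P_z(A^c)\to0\qquad\text{whenever }|z_i-z_j-\sqrt\tau|<w.\tag{14}$$

**Part 1.** If $b_i+\sqrt\tau<2w$, then $z_i-z_j=(\sqrt\tau-b_i)/2$ meets the conditions of both (13) and (14), which is impossible. Hence $b_i+\sqrt\tau\ge2w$. Take $(i,j)=(2,1)$ and let $e\downarrow0$. The inequality becomes (10) with $r_j=r_1$, that is, $\tau\ge\tau_{\min}$.

**Parts 2 and 3.** There is nothing to prove if $\tau\ge\tau_0$, so assume $\tau<\tau_0$. Take $(i,j)=(1,2)$, so that $w-b_1=G_\tau(r_1,r_2;e)$. Since $\Phi(\tau)>0$, Observation 1 shows that this is positive for some $e\in(0,\rho)$.

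Fix any such $e$, any $d\in(0,w-b_1)$, and $z=(d,0)$. Every sub-optimal arm has gap at least $dh$. By (12) and (13),

$$\mathcal R(t)\ge(1-o(1))\,e\,d\,th=(1-o(1))\,e\,d\sqrt{\tfrac12t\ln t}.$$

This proves part 3.

On the same instance, peak rate $p$ gives $\mathcal R(t)\le(p+\varepsilon+o(1))\,th/d$ for every $\varepsilon>0$. Here we used that the arms $l\ge3$ contribute only $O(1/h)=o(th)$ to the bound in Definition 2. Comparing the two bounds yields $p\ge ed^2$. Taking the supremum over $d$ and $e$, Observation 1 gives $p\ge\Phi(\tau)$. ∎

### Proof of Corollary 1

The characterization follows from Theorems 1 and 2. For $y\ge\sqrt\beta$,

$$1\le\frac{y^2}{y^2-r_2/S}\le\frac{1}{1-1/(r_1\tau)}.$$

It remains to maximize $(1-y^2)(1-\sqrt\beta/y)^2$ over $[\sqrt\beta,1]$. This function vanishes at both endpoints, and its only interior critical point satisfies $y^3=\sqrt\beta$. Its value there is $(1-\beta^{1/3})^3$. ∎

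## 6 Numerical Illustration

Take $k=10$ and $r_i=0.01$ for every arm. Then $\tau_{\rm aware}=200$, $\tau_{\min}\approx331.3$ and $\tau_0=9200$. The table evaluates formula (3); it does not report simulations.

| Settling rate $\tau$ | 332 | 1600 | 4600 | 9200 |
|---|---|---|---|---|
| Optimal peak rate $\Phi(\tau)$ | 0.31 | 0.088 | 0.0089 | 0 |
| $(1-(\tau/\tau_0)^{1/3})^3$ | 0.30 | 0.086 | 0.0088 | 0 |

The bound (1) corresponds to $(\tau,p)=(1600,16)$. At that settling rate, the peak rate can be reduced to about $0.088$ and no further. Distribution-free $r$-Regret $O(\sqrt T)$ requires a settling rate of $9200$, which is 46 times the rate needed when the horizon is known.

## 7 Related Work

Li, Liu and Ji [3] studied minimum pull fractions as a long-run constraint, and Patil et al. [1] imposed them after every round. Fang, Li and Samorodnitsky [4] replace the constraint with a penalty. They prove a minimax lower bound of order $\rho\sqrt{(k-1)T}$ on the penalized regret at a single horizon, and gap-dependent lower bounds for their own algorithm. Theorem 2 covers all fair horizon-agnostic algorithms and relates their $r$-Regret at different rounds.

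With a known horizon, the compulsory pulls can be made first and treated as offline data, a setting studied in [5, 6]. Theorems 2 and 3 quantify what is lost when this is impossible.

**Comparison with Patil et al. [1]:** The model, step 1 of Algorithm 1 and its fairness guarantee are theirs. So is the idea of making the compulsory pulls first when the horizon is known. They remark that knowing the horizon should help, but their bounds for the two settings have the same form, and they do not prove a separation.

**Comparison with Degenne, Garcelon and Perchet [7]:** They show that a steady supply of free observations keeps conventional regret bounded. They also observe that following the empirical leader suffices for this, which is the idea behind Theorem 1(3). Their regret is nondecreasing in time, so it has no later return to $O(\sum_i\Delta_i)$.

**Comparison with work on regret tails:** Salomon and Audibert [8] showed that anytime policies cannot match the regret concentration of horizon-aware ones. Simchi-Levi, Zheng and Zhu [9] found the order of the optimal trade-off between expected regret and tail risk in both settings. We borrow from these works the idea that an early mistaken commitment counts against an anytime algorithm at a later horizon. In our setting the quota determines how long it counts, the separation concerns expected regret, and the trade-off is exact.

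Pairwise confidence widths of the form $w_{ij}$ are standard in best-arm identification [10]. The peeling argument in Lemma 3 is also standard; see, for example, [11].

## 8 Discussion and Future Work

We have determined how early the $r$-Regret of a fair algorithm can become constant, and the smallest peak compatible with each settling rate. The answer depends on the quota vector only through its two smallest entries and the unreserved share $\rho$. Every optimal pair is attained within the Fair-Learn class, so that class loses nothing by these two measures.

Our constants are exact to leading order as the gaps shrink, with $k$, $r$ and $\alpha$ fixed. They are worst-case over Bernoulli instances, and the hard instances have means near $1/2$. We have not optimized the lower-order terms. It remains open to find the corresponding frontier for variance-dependent guarantees, and for a tolerance that grows with time.

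## References

1. V. Patil, G. Ghalme, V. Nair, Y. Narahari. Achieving fairness in the stochastic multi-armed bandit problem. arXiv:1907.10516, whose theorem numbering we follow. Journal version: *JMLR* 22(174), 2021.
2. T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 1985.
3. F. Li, J. Liu, B. Ji. Combinatorial sleeping bandits with fairness constraints. *INFOCOM*, 2019.
4. G. Fang, P. Li, G. Samorodnitsky. On penalization in stochastic multi-armed bandits. arXiv:2211.08311.
5. W. C. Cheung, L. Lyu. Online bandits with (biased) offline data: adaptive learning under distribution mismatch. arXiv:2405.02594.
6. F. Sentenac, I. Lee, C. Szepesvári. Balancing optimism and pessimism in offline-to-online learning. arXiv:2502.08259.
7. R. Degenne, E. Garcelon, V. Perchet. Bandits with side observations: bounded vs. logarithmic regret. *UAI*, 2018. arXiv:1807.03558.
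8. A. Salomon, J.-Y. Audibert. Robustness of anytime bandit policies. arXiv:1107.4506.
9. D. Simchi-Levi, Z. Zheng, F. Zhu. Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk. arXiv:2304.04341.
10. A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
11. A. Garivier, O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.

## Appendix A: Preliminaries

Let $Y_n=n(\bar X_{i,n}-\mu_i)$. By Hoeffding's lemma, $\exp(\lambda Y_n-\lambda^2n/8)$ is a supermartingale for every real $\lambda$. The maximal inequality for nonnegative supermartingales gives, for $y,\delta>0$,

$$\mathbb P\Big(\max_{n\le N}|Y_n|\ge y\Big)\le2e^{-2y^2/N},\qquad\mathbb P\big(\exists n'\ge n:\ |Y_{n'}|\ge\delta n'\big)\le2e^{-2n\delta^2}.\tag{15}$$

**Lemma 3.** *Let $Z_i=\max_{1\le n\le T}\sqrt n\,|\bar X_{i,n}-\mu_i|$. For $i\ne j$ and $T\ge3$, uniformly over instances,*

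$$\mathbb P\big(Z_i^2+Z_j^2\ge\tfrac12\ln T+3\ln\ln T\big)=O\big(1/(T\ln T)\big).$$

*Proof.* Let $\eta=1/\ln T$. Cover $[1,T]$ by at most $3\ln^2T$ intervals of the form $[s,(1+\eta)s)$. Applying the first bound of (15) to each interval gives

$$\mathbb P(Z_i^2\ge z)\le6\ln^2T\cdot e^{-2z/(1+\eta)}.$$

This also holds trivially for $z\le0$.

Let $z_0=\frac12\ln T+3\ln\ln T$. If $Z_i^2+Z_j^2\ge z_0$, then $Z_i^2\ge n$ and $Z_j^2\ge z_0-n-1$ for some integer $n\in[0,z_0]$. By independence and a union bound, the probability is at most

$$36(z_0+1)\ln^4T\cdot e^{-2(z_0-1)/(1+\eta)}.$$

Since $\eta z_0=O(1)$, this is $O(\ln^5T\cdot e^{-2z_0})=O(1/(T\ln T))$. ∎

**Lemma 4.** *For all $B,\varepsilon>0$ there is a $C$ with the following property. If $\Delta\in(0,1]$, $s\ge1$ and $\Delta^2s\le B\,L(s)$, then*

$$L(s)\le(1+\varepsilon)\ln(1/\Delta)+C,\qquad\text{and hence}\qquad s\le\frac{B\big((1+\varepsilon)\ln(1/\Delta)+C\big)}{\Delta^2}.$$

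*Proof.* Write $L=L(s)$. Taking logarithms in the hypothesis and using $\sqrt{\ln s}\le\sqrt{2L}$ gives

$$L\le\ln(1/\Delta)+\tfrac12\ln(BL)+\sqrt{2L}.$$

The last two terms sum to at most $\frac{\varepsilon}{1+\varepsilon}L+C'$ for some $C'$ depending only on $B$ and $\varepsilon$. Rearranging proves the lemma. ∎

## Appendix B: Horizon-aware Algorithms

**Proof of Theorem 3.** *Upper bound.* First pull each arm $i$ exactly $n_i(T)$ times, ordering these pulls by the round at which they fall due. At most $\sum_in_i(t)\le t$ pulls are due by round $t$, so this is $\alpha$-fair. Then give all remaining rounds to an arm that is empirically best at the end of this phase.

Let $T_1=(\alpha+1)/r_1$, so that $n_i(T)\ge r_i(T-T_1)$. For $T>T_1$, Hoeffding's inequality bounds the probability of selecting an arm $j\ne\star$ by

$$\exp\left(-\frac{2\Delta_j^2}{1/n_j(T)+1/n_\star(T)}\right)\le\exp\left(-\frac{2\Delta_j^2(T-T_1)}{\tau_{\rm aware}}\right).$$

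The right side is also a valid bound for $T\le T_1$, since it is then at least 1. So for every $T$, the expected surplus of $j$ is at most $C\,T\exp(-2\Delta_j^2T/\tau_{\rm aware})$.

This is always $O(\Delta_j^{-2})$, and the surplus is also at most $T$. These two bounds give peak rate $0$ and distribution-free $r$-Regret $O(\sqrt T)$. The expected surplus is at most $C$ when $\Delta^2T>\tau_{\rm aware}L(T)$, so Lemma 4 gives settling rate $\tau_{\rm aware}$.

*Lower bound.* Suppose that the settling rate is $\tau<\tau_{\rm aware}$. Put $x_l=r_l+\eta$, where $\eta\in(0,\rho/k]$ is small enough that $w=\sqrt{1/x_1+1/x_2}>\sqrt\tau$. Run the algorithm with horizon $t$, under the laws $\mathbb P_z$ from the proof of Theorem 2. The bound (11) remains valid for $\gamma=1$.

Since $\sum_lx_l\le1$, some arm $l$ reaches $x_lt$ pulls by round $t$. Let $E_l$ be the event that $l$ is the first arm to do so. These $k$ events cover all runs. Each depends on arms 1 and 2 only through their first $\lceil x_1t\rceil$ and $\lceil x_2t\rceil$ rewards. On $E_l$, the final surplus of arm $l$ is at least $\eta t$.

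Choose $d'$ with $\sqrt\tau<|d'|<w$, with its sign chosen so that $l$ is sub-optimal when $z_1'-z_2'=d'$. By (11), $\mathbb P_{z'}(E_l)\le t^{-1+o(1)}$ for every such $z'$. Lemma 2 with $d=0$ then gives $\mathbb P_{(0,0)}(E_l)\to0$ for every $l$. This is impossible, because these $k$ probabilities sum to one. ∎
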